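\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{{\bf w}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{On the extremal joint distribution in Cox--Kemperman moment inequalities for two-way martingale differences}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cox and Kemperman (1983) compared $\E|\xi+\eta|^\rho$ with $\E|\xi|^\rho+\E|\eta|^\rho$ under the condition $\E(\xi|\eta)=\E(\eta|\xi)=0$, and found the same best constants as for independent summands. We consider any number of summands that have finite third moments and are martingale differences in both directions of time. For arbitrary prescribed marginal distributions we construct one joint distribution that maximizes $\E f(\xi_1+\dots+\xi_n)$ simultaneously for all $f$ with convex $f''$. It is a mixture of laws of independent centered two-point variables. Hence, for such $f$, every upper bound of the form $\sum\E h_k(\xi_k)$ extends from independent centered summands to two-way martingale differences without loss. No other continuous $f$ has this property together with all its shifts.

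For $\rho\ge3$ we deduce the best Cox--Kemperman constants for $n$ summands, and the Khintchine inequality with the Gaussian constant, which fails for general martingales. We also describe all $f\in C^1$ with $f(0)=0$ for which $\E f(\xi)+\E f(\eta)\le\E f(\xi+\eta)$ holds for bounded independent centered summands, and show that the Cox--Kemperman condition gives the same class.
\end{abstract}

\maketitle

\section{Introduction and formulation of the results}

Our starting point is the following result.

{\bf Theorem A} [Cox and Kemperman, 1983]. {\it
Suppose that
\begin{equation}\label{ck}
\E(\xi|\eta)=\E(\eta|\xi)=0\quad\mbox{a.s.}
\end{equation}
If $\rho\ge3$ and both variables have finite moments of order $\rho$, then
$$
\E|\xi|^\rho+\E|\eta|^\rho\le\E|\xi+\eta|^\rho\le2^{\rho-2}(\E|\xi|^\rho+\E|\eta|^\rho).
$$
}

The same paper gives the best constants for $1\le\rho<3$. In every case they are attained by independent summands, although (\ref{ck}) is much weaker than independence together with centering. The lower bound has a version for general functions.

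{\bf Theorem B} [Cox and Kemperman, 1983]. {\it
If $f(0)=0$ and $f''$ is convex, then all bounded $\xi,\eta$ satisfying $(\ref{ck})$ obey
\begin{equation}\label{low}
\E f(\xi)+\E f(\eta)\le\E f(\xi+\eta).
\end{equation}
}

Cox and Kemperman also allow unbounded variables under moment conditions. Utev (1985) showed that convexity of $f''$ is necessary if (\ref{low}) is required of all the functions $f(y+\cdot)-f(y)$. For independent summands, Ruzankin (2014) proved (\ref{low}) for a wider class of $f$. He used the fact that an inequality $\E g(\xi_1,\dots,\xi_n)\ge0$ for independent centered variables has to be checked only for variables with at most two values.

This reduction is false in general under condition (\ref{ck}); see Appendix~A. We ask when independent two-point variables nevertheless remain extremal, and whether this persists for more than two summands.

Call integrable random variables $\xi_1,\dots,\xi_n$ \emph{two-way martingale differences} if
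$$
\E(\xi_k|\xi_1,\dots,\xi_{k-1})=\E(\xi_k|\xi_{k+1},\dots,\xi_n)=0\quad\mbox{a.s.},\qquad k=1,\dots,n.
$$
For $n=2$ this is (\ref{ck}). Examples are martingale difference sequences whose law is invariant under time reversal, Markov chains whose neighbouring terms satisfy (\ref{ck}), and families in which each variable is centered given all the others. Another example is $\xi_k=\varphi_k(Y_k,\dots,Y_{k+m})$, where the $Y_j$ are independent and $\varphi_k$ has zero mean in its first argument and also in its last argument.

The proofs use only the following weaker property.

\medskip
{\bf (M)} {\it For every $i$, the variables $\xi_1,\dots,\xi_n$ can be arranged into a martingale difference sequence that begins with $\xi_i$.}
\medskip

The first term of a martingale difference sequence is understood to be centered. For two-way martingale differences one can take the order $i,i+1,\dots,n,i-1,\dots,1$.

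We now describe the extremal distribution. For $I=[-a,b]$ with $a,b>0$, let $\pi_I$ be the centered law on $\{-a,b\}$. Put $\pi_{\{0\}}=\delta_0$. Let $\mu$ be a centered law and $m=\int_{(0,\infty)}x\,\mu(dx)$. For $0<t<m$ put
$$
\alpha(t)=\inf\Big\{x>0:\int_{[-x,0)}|y|\,\mu(dy)\ge t\Big\},\quad
\beta(t)=\inf\Big\{x>0:\int_{(0,x]}y\,\mu(dy)\ge t\Big\}.
$$
The maps $-\alpha$ and $\beta$ carry Lebesgue measure on $(0,m)$ to the restrictions of $|x|\,\mu(dx)$ to the two half-lines. Therefore
$$
\mu=\mu\{0\}\,\delta_0+\int_0^m\Big(\frac1{\alpha(t)}+\frac1{\beta(t)}\Big)\pi_{[-\alpha(t),\beta(t)]}\,dt .
$$
Put $I(u)=\{0\}$ for $0\le u\le\mu\{0\}$, and $I(u)=[-\alpha(t),\beta(t)]$ for $u=\mu\{0\}+\int_0^t(1/\alpha+1/\beta)$. The intervals $I(u)$, $0\le u<1$, increase with $u$, and
\begin{equation}\label{dec}
\mu=\int_0^1\pi_{I(u)}\,du .
\end{equation}
This decomposition goes back to Skorokhod (1965). It is studied in detail by Pinelis (2009), and it is the one used by Ruzankin (2014).

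Let $I_k(u)$ be the intervals corresponding to the law of $\xi_k$, and let $U$ be uniform on $(0,1)$. Define $\xi_1^*,\dots,\xi_n^*$ by requiring that, \emph{given $U=u$, they be independent with the laws $\pi_{I_1(u)},\dots,\pi_{I_n(u)}$.} These are two-way martingale differences, and $\xi_k^*$ has the same law as $\xi_k$. Their joint law depends on the marginal laws only. Put
$$
S_n=\xi_1+\dots+\xi_n,\qquad S_n^*=\xi_1^*+\dots+\xi_n^* .
$$

{\bf Theorem 1.} {\it
Let $\xi_1,\dots,\xi_n$ satisfy {\rm(M)}.

{\rm(a)} If $\E|\xi_k|^3<\infty$ for all $k$, then
\begin{equation}\label{main}
\E f(S_n)\le\E f(S_n^*)
\end{equation}
for every $f$ with convex $f''$. Both expectations exist in $(-\infty,+\infty]$.

{\rm(b)} If the $\xi_k$ are bounded, then
$$
\E g(\xi_1,\dots,\xi_n)\le\E g(\xi_1^*,\dots,\xi_n^*)
$$
for every continuous $g$ on $\R^n$ such that, in the sense of distributions,
\begin{equation}\label{box}
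\frac{\partial^4g}{\partial x_i^2\,\partial x_j^2}\ge0\quad\mbox{for all }i\ne j .
\end{equation}
}

Thus the right-hand sides are the exact maxima over all two-way martingale differences with the given marginals. One direction of time is not enough. Here and below, $\eps_0,\eps_1,\dots$ are independent symmetric signs, independent of all other variables. For the martingale differences $\xi_1=\eps_1$, $\xi_2=\eps_2(1+\eps_1)/2$ we have $\E S_2^3=3/2$, whereas $\E(S_2^*)^3=0$. In fact, for $n=2$ condition (\ref{ck}) is necessary for the conclusion of (b), because the functions $\pm x_1\varphi(x_2)$ and $\pm x_2\varphi(x_1)$ satisfy (\ref{box}).

Theorem 1 is a martingale counterpart of the rearrangement inequality of Lorentz (1953) and Tchen (1980). There the joint law is unrestricted, the condition on $g$ is $\partial_i\partial_jg\ge0$, and the maximum is attained when all the variables are nondecreasing functions of $U$. The closest work with a martingale constraint known to us is that of Beiglb\"ock and Juillet (2021). In their terminology, (\ref{dec}) is the lifted shadow coupling of $\delta_0$ and $\mu$. They prove that shadow couplings are optimal in one-step transport problems with a single martingale constraint. In Theorem 1 there are $n$ marginals and constraints in both directions.

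The next theorem identifies the functions for which the reduction to independent two-point variables survives.

{\bf Theorem 2.} {\it
For a continuous function $f$ on $\R$ the following are equivalent.

$1)$ $f''$ exists everywhere and is convex.

$2)$ $\E f(y+S_n)\le\E f(y+S_n^*)$ for all $n$, all $y\in\R$, and all bounded $\xi_1,\dots,\xi_n$ satisfying {\rm(M)}.

$3)$ Let $n$ and $y$ be arbitrary, and let $h_k:\R\to(-\infty,+\infty]$ be Borel functions bounded from below. If the inequality
\begin{equation}\label{tr}
\E f(y+S_n)\le\sum_{k=1}^n\E h_k(\xi_k)
\end{equation}
holds for all independent centered $\xi_k$ with at most two values each, then it holds for all bounded $\xi_1,\dots,\xi_n$ satisfying {\rm(M)}.

Under condition $1)$, boundedness in $2)$ and $3)$ can be replaced by finiteness of the third moments.
}

For even $f$ the bounds become explicit, and symmetrization costs no constant factor. Put $R_n=\eps_1+\dots+\eps_n$, and let $q_k$ be the quantile function of $|\xi_k|$.

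{\bf Corollary 1.} {\it
Let $\xi_1,\dots,\xi_n$ satisfy {\rm(M)} and have finite third moments. If $f$ is even and $f''$ is convex, then
\begin{equation}\label{even}
\E f(S_n)\le\E f\Big(\sum_{k=1}^n\eps_kq_k(U)\Big)\le\frac1n\sum_{k=1}^n\E f(\xi_kR_n).
\end{equation}
}

Write $\|\xi\|_\rho=(\E|\xi|^\rho)^{1/\rho}$, and let $Z$ be a standard normal variable.

{\bf Corollary 2.} {\it
Let $\rho\ge3$, and let $\xi_1,\dots,\xi_n$ satisfy {\rm(M)} and have finite moments of order $\rho$. Then
\begin{equation}\label{han}
\E|S_n|^\rho\le\E\Big|\sum_{k=1}^n\eps_k\|\xi_k\|_\rho\Big|^\rho .
\end{equation}
Moreover,
\begin{equation}\label{ckn}
\sum_{k=1}^n\E|\xi_k|^\rho\le\E|S_n|^\rho\le\frac{\E|R_n|^\rho}{n}\sum_{k=1}^n\E|\xi_k|^\rho,
\end{equation}
\begin{equation}\label{kh}
\|S_n\|_\rho^2\le\|Z\|_\rho^2\sum_{k=1}^n\|\xi_k\|_\rho^2 .
\end{equation}
The constants in $(\ref{ckn})$ are the best possible for each $n$. The constant in $(\ref{kh})$ is the best one that does not depend on $n$.
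}

For $n=2$, (\ref{ckn}) is Theorem A. We do not determine the corresponding constants for $\rho<3$. When the joint law is invariant under all changes of signs, (\ref{han}) is a theorem of Schechtman (1995).

For general martingale differences, Rio (2009) proved (\ref{kh}) with $\rho-1$ in place of $\|Z\|_\rho^2$. That constant cannot be lowered, as the martingale $S_k=\eps_1\prod_{j=2}^k(1+\delta\eps_j)$ shows when $n\to\infty$ and then $\delta\to0$. Since $\|Z\|_\rho^2\sim\rho/e$, the backward condition improves the bound on $\E|S_n|^\rho$ by a factor exponential in $\rho$.

Lesigne and Voln\'y (2001) showed that, for martingale differences with bounded exponential moments, the best general bound on $\P(|S_n|\ge nx)$ has the form $\exp(-cn^{1/3})$. Under (M) we can find the exact value of $c$.

{\bf Corollary 3.} {\it
Let $\xi_1,\dots,\xi_n$ satisfy {\rm(M)} for every $n$, and let $\sup_k\E e^{|\xi_k|}<\infty$. Then, for each $x>0$,
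$$
\limsup_{n\to\infty}n^{-1/3}\ln\P(|S_n|\ge nx)\le-\tfrac32\,x^{2/3}.
$$
Equality holds for a stationary sequence of two-way martingale differences.
}

Finally we return to (\ref{low}). For continuously differentiable functions, the sufficient conditions of Cox and Kemperman and of Ruzankin can be replaced by a criterion.

{\bf Theorem 3.} {\it
Let $f\in C^1(\R)$ and $f(0)=0$. The following are equivalent.

$1)$ Inequality $(\ref{low})$ holds for all independent centered two-point $\xi$ and $\eta$.

$2)$ Inequality $(\ref{low})$ holds for all bounded $\xi$ and $\eta$ satisfying $(\ref{ck})$.

$3)$ There is a real $c$ such that, for all $x$ and $y$,
$$
f(x+y)-f(x)-f(y)\ge y\big(f'(x)-f'(0)\big)+x\big(f'(y)-f'(0)\big)-cxy .
$$
}

In particular, for bounded summands, independence in Theorem 2 of Ruzankin (2014) can be weakened to (\ref{ck}).

\section{Proofs}

\subsection{Proof of Theorem 1}

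Put $X=(\xi_1,\dots,\xi_n)$ and $X^*=(\xi_1^*,\dots,\xi_n^*)$. We replace $g$, in each variable, by its chord over $I_k(u)$, and let $u$ grow. We shall show that this does not decrease the difference of the expectations at $X$ and $X^*$, and that the difference vanishes in the limit.

In Steps 1--3 the function $g$ is continuous and satisfies (\ref{box}). We assume either that $X$ is bounded, or that $X$ has finite third moments and $|g(x)|\le C(1+|x|^3)$. All expectations in these steps are then finite. If $X$ is bounded, we also allow $u=1$, and let $I_k(1)$ be the convex hull of the support of $\xi_k$.

\emph{Step 1. Chords.}
For $I=[-a,b]$ and a function $\varphi$ on $\R$, let $T_I\varphi$ be the affine function that agrees with $\varphi$ at $-a$ and $b$. Let $B_I\varphi$ equal $T_I\varphi$ on $I$ and $\varphi$ outside $I$. Let $B_{\{0\}}$ be the identity. These operators are known as Kellerer dilations; see Beiglb\"ock and Juillet (2021). They have the following elementary properties.

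(i) $B_I\varphi(x)$ is the integral of $\varphi$ with respect to a probability measure with at most two atoms and mean $x$. For $x=0$ this measure is $\pi_I$.

(ii) If $I\subset J$, then $B_IB_J=B_JB_I=B_J$.

(iii) If $\varphi$ is convex, then so is $B_I\varphi$, and $\varphi\le B_I\varphi\le B_J\varphi$ for $I\subset J$. Indeed, $B_I\varphi=\max(\varphi,T_I\varphi)$ when $I\ne\{0\}$, and (ii) applies.

For $\bw=(w_1,\dots,w_n)$, let $G_\bw$ be obtained from $g$ by applying $B_{I_k(w_k)}$ in the $k$th variable, for every $k$. Operators acting in different variables commute. Put $\Phi(\bw)=G_\bw(0)$. Let $e_i$ be the coordinate vectors, let $\one=(1,\dots,1)$, and let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Since $I_k(0)=\{0\}$, we have $G_0=g$. By (i), (ii) and (\ref{dec}),
\begin{equation}\label{two}
\E G_\bw(X^*)=\int_0^1\Phi(\bw\vee v\one)\,dv,\qquad
\E G_\bw(\xi_ie_i)=\int_0^1\Phi(\bw\vee ve_i)\,dv .
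\end{equation}

\emph{Step 2. Enlarging one interval.}
Let $\bw'$ be obtained from $\bw$ by increasing the $i$th coordinate, and put $H=G_{\bw'}-G_\bw$. We claim that
\begin{equation}\label{jen}
\E H(X)\ge\E H(\xi_ie_i).
\end{equation}

First we show that $H$ is convex in each variable $x_j$ with $j\ne i$. Mollification preserves (\ref{box}), and each value of $H$ is a finite linear combination of values of $g$. So for this purpose we may assume that $g$ is smooth. Let $D=B_{I_i(w_i')}-B_{I_i(w_i)}$ act in the $i$th variable. By (\ref{box}), the function $\partial_j^2g$ is convex in $x_i$. Hence (iii) gives
$$
\partial_j^2Dg=D\,\partial_j^2g\ge0 .
$$
The function $H$ is obtained from $Dg$ by applying the operators in the variables other than $x_i$. The operator in $x_j$ preserves convexity in $x_j$ by (iii), and the others preserve it by (i).

Now take a martingale ordering $\xi_{k_1},\dots,\xi_{k_n}$ with $k_1=i$. By the conditional Jensen inequality, the expectation of $H$ does not increase when we successively replace $\xi_{k_n},\xi_{k_{n-1}},\dots,\xi_{k_2}$ by zero. This proves (\ref{jen}).

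\emph{Step 3. Enlarging all the intervals.}
Put
$$
\Delta(u)=\E G_{u\one}(X)-\E G_{u\one}(X^*).
$$
We show that
\begin{equation}\label{mon}
\E g(X)-\E g(X^*)=\Delta(0)\le\Delta(u).
\end{equation}

Fix $u$ and $N$, and let $t_l=lu/N$. For $l=1,\dots,N$, pass from $t_{l-1}\one$ to $t_l\one$ by raising the coordinates one at a time. Consider one such move, from $\bw$ to $\bw'$, in which the $i$th coordinate is raised. By (\ref{two}) and (\ref{jen}),
\begin{multline*}
\E H(X)-\E H(X^*)\ge\int_0^1\Big(\big[\Phi(\bw'\vee ve_i)-\Phi(\bw\vee ve_i)\big]\\
-\big[\Phi(\bw'\vee v\one)-\Phi(\bw\vee v\one)\big]\Big)\,dv .
\end{multline*}
For $v\le t_{l-1}$ both square brackets equal $\Phi(\bw')-\Phi(\bw)$. For $v\ge t_l$ both vanish. For $t_{l-1}<v<t_l$ all four arguments lie in the cube $[t_{l-1},t_l]^n$; let $\omega_N(v)$ be the oscillation of $\Phi$ on this cube. Adding over all the moves, we get
$$
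\Delta(u)-\Delta(0)\ge-2n\int_0^u\omega_N(v)\,dv .
$$

The function $\Phi(\bw)=\int g\,d(\pi_{I_1(w_1)}\otimes\dots\otimes\pi_{I_n(w_n)})$ is bounded on $[0,u]^n$. It is continuous at $v\one$ whenever the endpoints of all the $I_k(\cdot)$ are continuous at $v$. The endpoints are monotone, so this excludes only countably many $v$. Hence $\omega_N\to0$ almost everywhere as $N\to\infty$, and (\ref{mon}) follows by dominated convergence.

\emph{Step 4. Proof of {\rm(b)}.}
On the box $\prod_kI_k(1)$ the function $G_\one$ is affine in each variable. Both $X$ and $X^*$ take values in this box, and both are martingale difference sequences in a suitable order. Therefore $\E G_\one(X)=G_\one(0)=\E G_\one(X^*)$. Thus $\Delta(1)=0$, and (\ref{mon}) gives (b).

\emph{Step 5. Proof of {\rm(a)}.}
Truncation does not preserve (M), so we estimate $\Delta(u)$ directly. Let $g(x)=f(x_1+\dots+x_n)$; this function satisfies (\ref{box}). Assume first that
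\begin{equation}\label{lin}
|f''(y)|\le C(1+|y|).
\end{equation}
Then Steps 1--3 apply. We may discard the summands that vanish a.s. Take $u$ so close to $1$ that no $I_k(u)$ equals $\{0\}$, and write $G=G_{u\one}$. Let $\zeta$ be either $X$ or $X^*$, with the coordinates numbered so that they form a martingale difference sequence. By (\ref{mon}), it suffices to prove that
\begin{equation}\label{top}
\E G(\zeta)-G(0)\to0\quad\mbox{as }u\to1 .
\end{equation}

Fix $k$, write $I=I_k(u)=[-a,b]$, and consider the random function
$$
\varphi(x)=G(\zeta_1,\dots,\zeta_{k-1},x,0,\dots,0).
$$
By (i), $\varphi=B_I\psi$, where $\psi(x)=\int f(x+y)\,\lambda(dy)$ and $\lambda$ is the convolution of the measures from (i) for the other coordinates. The functions $B_J|\cdot|$ are 1-Lipschitz, so
$$
\int|y|\,\lambda(dy)\le\sum_j\big(|\zeta_j|+m_j\big),\qquad m_j=\int|x|\,\pi_{I_j(u)}(dx).
$$
The affine function $T_I\varphi$ equals $\varphi(0)$ at zero. Its slope depends only on $\zeta_1,\dots,\zeta_{k-1}$ and grows at most quadratically in them. Hence $T_I\varphi(\zeta_k)$ is integrable and has expectation $\E\varphi(0)$.

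Put
$$
K(x)=\tfrac12\max\{0,(x+a)(x-b)\},\qquad L(x)=\max\{a,b,|x|\}.
$$
The remainder formula for linear interpolation gives $\varphi(x)-T_I\varphi(x)=K(x)\psi''(z)$ for some $z$ with $|z|\le L(x)$. Thus
\begin{equation}\label{rem}
|\E\varphi(\zeta_k)-\E\varphi(0)|\le C\,\E K(\zeta_k)\Big(1+L(\zeta_k)+\sum_j\big(|\zeta_j|+m_j\big)\Big).
\end{equation}

We estimate the right-hand side with the help of (\ref{dec}). If $v\le u$, then $K$ vanishes on $I_k(v)$. In particular, $\P(K(\zeta_k)>0)\le1-u$. If $v>u$, write $I_k(v)=[-a',b']$ and $\ell=a'+b'$. At both endpoints $x$ of this interval we have $K(x)\le\ell|x|/2$ and $L(x)\le\ell$. So $KL$ and $K^{3/2}$ are at most $\ell^2|x|/2$ there, and
$$
\int\frac{\ell^2|x|}2\,\pi_{I_k(v)}(dx)=a'b'\ell\le\frac{2a'b'(a'^2+b'^2)}{\ell}=2\int|x|^3\,\pi_{I_k(v)}(dx).
$$
Consequently $\E K(\zeta_k)L(\zeta_k)$ and $\E K(\zeta_k)^{3/2}$ do not exceed
$$
\tau(u)=2\int_u^1\!\int|x|^3\,\pi_{I_k(v)}(dx)\,dv,
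$$
which tends to zero as $u\to1$. Also, (iii) and (\ref{dec}) give $(1-u)m_j^3\le\E|\xi_j|^3$. By H\"older's inequality, the right-hand side of (\ref{rem}) is at most
$$
C\tau(u)+C\tau(u)^{2/3}\Big(1+2\sum_j\|\xi_j\|_3\Big).
$$
The differences $\E\varphi(\zeta_k)-\E\varphi(0)$ add up over $k$ to $\E G(\zeta)-G(0)$. This proves (\ref{top}), and hence (\ref{main}) under assumption (\ref{lin}).

Now let $f''$ be any convex function. Let $f_N\in C^2(\R)$ coincide with $f$ on $[-N,N]$, with $f_N''$ continued outside this interval along supporting lines of $f''$ at $\pm N$. Then $f_N''$ is convex, satisfies (\ref{lin}), and increases to $f''$ as $N\to\infty$. By Taylor's formula at zero, $f_N$ increases to $f$. Since $f_1(S_n)$ and $f_1(S_n^*)$ are integrable, monotone convergence completes the proof.

\subsection{Proof of Theorem 2}

Condition 1) implies 2) by Theorem 1 applied to $f(y+\cdot)$. Suppose that 2) holds and that (\ref{tr}) is valid for independent centered variables with at most two values. Conditioning on $U$ gives
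$$
\E f(y+S_n)\le\E f(y+S_n^*)\le\sum_k\E h_k(\xi_k^*)=\sum_k\E h_k(\xi_k),
$$
which proves 3). Under 1), both arguments need only finite third moments.

Suppose that 1) fails. We shall show that 3) fails. Let $V$ be the sum of four independent variables uniform on $[-r,r]$, and put $F(y)=\E f(y+V)$. Then $F\in C^4(\R)$. If $F^{(4)}$ were nonnegative for every $r>0$, then $f^{(4)}$ would be a nonnegative distribution, and 1) would hold. So we can fix $r$ and $y$ with
$$
\kappa=-F^{(4)}(y)/4>0 .
$$

We use the set $A$ and the functions $h$ and $\gamma$ of Appendix A. Let $\xi,\eta$ take values in $A$ and satisfy (\ref{ck}). Then $\E\xi\eta^j=\E\xi^j\eta=0$ for all $j\ge0$. Hence Taylor's formula gives, as $\delta\downarrow0$,
$$
\E F(y+\delta\xi+\delta\eta)=\E F(y+\delta\xi)+\E F(y+\delta\eta)-F(y)-\kappa\delta^4\E\xi^2\eta^2+o(\delta^4).
$$
Put $h_1=h_2=+\infty$ outside $\delta A$, and
$$
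h_1(\delta x)=h_2(\delta x)=F(y+\delta x)-\tfrac12F(y)+\kappa\delta^4\big(h(x)+\tfrac{31}4\big),\qquad x\in A .
$$
With $V$ independent of $(\xi,\eta)$, we obtain
\begin{multline}\label{gap}
\E h_1(\delta\xi)+\E h_2(\delta\eta)-\E f(y+\delta\xi+\delta\eta+V)\\
=\kappa\delta^4\big(\E\gamma(\xi,\eta)+\tfrac12\big)+o(\delta^4).
\end{multline}
By Appendix A, we can fix $\delta$ so small that the left-hand side is positive for the sixteen pairs of independent centered two-point variables in $A$, and negative for the dependent pair constructed there.

A uniform variable on $[-r,r]$ has the law of $r\sum_{j\ge1}2^{-j}\eps_j$. Truncating these series, we can replace $V$ in (\ref{gap}) by a finite sum $\sum_{k=3}^nc_k\eps_k$ with $c_k>0$, keeping $h_1$, $h_2$ and all seventeen strict inequalities. For $k\ge3$ put $h_k(\pm c_k)=0$ and $h_k=+\infty$ elsewhere.

Then (\ref{tr}) holds for all independent centered variables with at most two values. Indeed, its right-hand side is infinite except in the sixteen cases just considered. But (\ref{tr}) fails for the vector $(\delta\xi,\delta\eta,c_3\eps_3,\dots,c_n\eps_n)$ built from the dependent pair. Each coordinate of this vector is centered given all the others, so (M) holds. Thus 3) fails.

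\subsection{Proofs of Corollaries 1 and 2}

The vector $(\eps_0\xi_1,\dots,\eps_0\xi_n)$ satisfies (M). Since $f$ is even, passing to this vector does not change $\E f(S_n)$. Its marginals are symmetric, so its intervals are $[-q_k(u),q_k(u)]$ for almost all $u$. Theorem 1(a) now gives the first inequality in (\ref{even}).

Put $F(x)=\E f(\sum_k\eps_kx_k)$ for $x\in[0,\infty)^n$. For $i\ne j$ the function $p(t)=\E f''(t+\sum_{k\ne i,j}\eps_kx_k)$ is even and convex, so
$$
\partial_i\partial_jF(x)=\tfrac12\big(p(x_i+x_j)-p(x_i-x_j)\big)\ge0 .
$$
Let $c\in(0,\infty)^n$. Integrating along the path $r\mapsto x\wedge rc$, we get
\begin{equation}\label{path}
F(x)-F(0)=\sum_k\int_0^{x_k/c_k}c_k\,\partial_kF(x\wedge rc)\,dr
\le\sum_k\int_0^{x_k/c_k}c_k\,\partial_kF(rc)\,dr .
\end{equation}
For $c=\one$, the symmetry of $F$ turns this into
\begin{equation}\label{diag}
F(x)\le\frac1n\sum_kF(x_k\one).
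\end{equation}
Substituting $x_k=q_k(U)$ and taking expectations completes the proof of Corollary 1.

Now let $f(y)=|y|^\rho$ with $\rho\ge3$. We may assume that all $c_k=\|\xi_k\|_\rho$ are positive. By homogeneity, (\ref{path}) becomes
$$
F(x)\le\frac1\rho\sum_kc_k\,\partial_kF(c)\,(x_k/c_k)^\rho .
$$
Substitute $x_k=q_k(U)$. By Euler's identity, the expectation of the right-hand side is $F(c)$. This recovers Schechtman's inequality, and together with the first inequality in (\ref{even}) it proves (\ref{han}).

The upper bound in (\ref{ckn}) follows from (\ref{han}) and (\ref{diag}). Inequality (\ref{kh}) follows from (\ref{han}) and the sharp Khintchine inequality $\|\sum c_k\eps_k\|_\rho^2\le\|Z\|_\rho^2\sum c_k^2$ (Whittle, 1960; Haagerup, 1982).

For the lower bound, number the variables so that they form a martingale difference sequence. By (M), $\E(\xi_j|\xi_k)=0$ for all $j\ne k$. Hence each pair $(S_{k-1},\xi_k)$ satisfies (\ref{ck}), and we can apply Theorem A inductively.

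The lower bound is attained when only one summand is nonzero. The choice $\xi_k=\eps_k$ gives equality in the upper bound of (\ref{ckn}). Letting $n\to\infty$ with this choice shows that the constant in (\ref{kh}) is the best possible.

\subsection{Proof of Corollary 3}

For $z\ge0$ put
$$
\chi(z)=\sum_{j\ge0}\frac{z^{3j}}{(3j)!}=\frac13\Big(e^z+2e^{-z/2}\cos\frac{\sqrt3\,z}2\Big),
$$
so that $(e^z-2)/3\le\chi(z)\le e^z$. Fix $0<\theta<1$. The function $f(y)=\chi\big(\frac32\theta|y/\sqrt n|^{2/3}\big)$ is a power series in $y^2$ with nonnegative coefficients, so Corollary 1 applies to it. The inequality between the arithmetic and geometric means gives $\frac32|st|^{2/3}\le|s|+t^2/2$. With $C=\sup_k\E e^{|\xi_k|}$, we obtain
$$
\E\exp\Big(\tfrac32\theta\,|S_n/\sqrt n|^{2/3}\Big)\le2+3C\,\E e^{\theta R_n^2/(2n)}\le2+\frac{3C}{\sqrt{1-\theta}} .
$$
The last step holds because the even moments of $R_n/\sqrt n$ do not exceed those of $Z$. Applying Markov's inequality and then letting $\theta\to1$ gives the asserted bound.

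To see that it is attained, take $\xi_k=\zeta\eps_k$, where $\P(\zeta>t)=e^{-t}(1+t)^{-2}$ for $t\ge0$. Then $\E e^{|\xi_k|}=2$. With $t_n=(nx^2)^{1/3}$, the moderate deviation asymptotics of $R_n$ give
$$
\P(|S_n|\ge nx)\ge\P(\zeta\ge t_n)\,\P(R_n\ge\sqrt{nt_n})=\exp\big(-(\tfrac32+o(1))\,t_n\big).
$$

\subsection{Proof of Theorem 3}

Subtracting a linear function, we may assume that $f'(0)=0$. Put
$$
Q(x,y)=f(x+y)-f(x)-f(y)-yf'(x)-xf'(y).
$$
For every bounded pair satisfying (\ref{ck}) and every $c$,
$$
\E f(\xi+\eta)-\E f(\xi)-\E f(\eta)=\E\big(Q(\xi,\eta)+c\,\xi\eta\big).
$$
So 3) implies 2). Clearly 2) implies 1).

Assume 1). For nonzero arguments put $W(x,y)=Q(x,y)/(xy)$ and $d(t)=f'(t)/t$. The function $W$ is symmetric, and for fixed $x\ne0$
\begin{equation}\label{asy}
W(x,t)=-d(t)+o(1)\quad\mbox{as }t\to0 .
\end{equation}
Take independent centered $\xi\in\{x,s\}$ and $\eta\in\{y,t\}$, where $xs<0$ and $yt<0$. The probabilities of the values are inversely proportional to their moduli. So the inequality $\E Q(\xi,\eta)\ge0$ reads
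$$
\sgn(xy)\,\big(W(x,y)-W(x,t)-W(s,y)+W(s,t)\big)\ge0 .
$$
Let first $t\to0$ and then $s\to0$. By (\ref{asy}),
$$
\liminf_{s\to0,\ xs<0}\ \sgn(xy)\,\big(W(x,y)+d(s)\big)\ge0 .
$$

Let $c=\limsup_{s\to0}d(s)$, where $s$ may have either sign. If $xy>0$, we conclude that $W(x,y)\ge-c$. If $xy<0$, interchanging $x$ and $y$ covers both signs of $s$, and we conclude that $W(x,y)\le-c$. These two inequalities show that $c$ is finite and that $Q(x,y)+cxy\ge0$ for $xy\ne0$. On the coordinate axes $Q=0$. This proves 3).

\section*{Appendix A. A pair for which the two-point reduction fails}

Let $A=\{-2,-1,1,5\}$. Put $h(-2)=13$, $h(\pm1)=0$, $h(5)=-120$, and
$$
\gamma(x,y)=x^2y^2+15+h(x)+h(y).
$$
The centered two-point laws in $A$ have the supports $\{-1,1\}$, $\{-2,1\}$, $\{-1,5\}$, $\{-2,5\}$. Their variances are $1,2,5,10$, and the corresponding means of $h$ are $0,13/3,-20,-25$. For independent $\xi,\eta$ with these laws, the values of $\E\gamma(\xi,\eta)$ form the nonnegative matrix
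$$
\begin{pmatrix}
16&64/3&0&0\\
64/3&83/3&28/3&43/3\\
0&28/3&0&20\\
0&43/3&20&65
\end{pmatrix}.
$$

Now let $(\xi,\eta)$ take the eight values
$$
(-2,-2),\ (-2,1),\ (5,1),\ (5,-1),\ (-1,-1),\ (-1,5),\ (1,5),\ (1,-2),
$$
the value $(x,y)$ having probability $20/(61|xy|)$. Given either coordinate, the other takes two values of opposite signs, with probabilities inversely proportional to their moduli. Hence (\ref{ck}) holds. However,
$$
\E\gamma(\xi,\eta)=\frac{20}{61}\Big(\frac{57}4+3\cdot16-4\cdot16\Big)=-\frac{35}{61}<-\frac12 .
$$
In particular, this law is not a mixture of laws of independent centered pairs. It is a reweighted form of the nonlocal correlation of Popescu and Rohrlich (1994), with the signs playing the role of inputs and the moduli that of outputs.

\section*{References}

\begin{description}
\item Beiglb\"ock, M., Juillet, N., 2021. Shadow couplings. Trans. Amer. Math. Soc. 374, 4973--5002; arXiv:1609.03340.
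\item Cox, D.C., Kemperman, J.H.B., 1983. Sharp bounds on the absolute moments of a sum of two i.i.d. random variables. Ann. Probab. 11, 765--771.
\item Haagerup, U., 1982. The best constants in the Khintchine inequality. Studia Math. 70, 231--283.
\item Lesigne, E., Voln\'y, D., 2001. Large deviations for martingales. Stochastic Process. Appl. 96, 143--159.
\item Lorentz, G.G., 1953. An inequality for rearrangements. Amer. Math. Monthly 60, 176--179.
\item Pinelis, I., 2009. Optimal two-value zero-mean disintegration of zero-mean random variables. Electron. J. Probab. 14, 663--727; arXiv:0803.2068.
\item Popescu, S., Rohrlich, D., 1994. Quantum nonlocality as an axiom. Found. Phys. 24, 379--385.
\item Rio, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. 22, 146--163.
\item Ruzankin, P.S., 2014. On Cox--Kemperman moment inequalities for independent centered random variables. arXiv:1401.1007.
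\item Schechtman, G., 1995. Two remarks on 1-unconditional basic sequences in $L_p$, $3\le p<\infty$. In: Geometric Aspects of Functional Analysis, Oper. Theory Adv. Appl. 77, Birkh\"auser, 251--254.
\item Skorokhod, A.V., 1965. Studies in the Theory of Random Processes. Addison-Wesley.
\item Tchen, A.H., 1980. Inequalities for distributions with given marginals. Ann. Probab. 8, 814--827.
\item Utev, S.A., 1985. Extremal problems in moment inequalities (in Russian). Trudy Inst. Mat. (Novosibirsk) 5, 56--75.
\item Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory Probab. Appl. 5, 302--305.
\end{description}

\end{document}
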